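\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{Id}}

\title[Preferred directions of eigenfunctions]{Asymptotically sharp bounds for the preferred direction of eigenfunctions of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} \textit{We prove that a first non-trivial Neumann eigenfunction $f$ of a convex body in $\RR^n$ satisfies $|\mathbb E\nabla f|^2\geq\frac{4}{n+4}\,\mathbb E|\nabla f|^2$, and we construct bodies showing that the constant is optimal up to $O(n^{-2})$. Thus the preferred direction property considered by Klartag, a strengthening of the Kannan--Lov\'asz--Simonovits conjecture, fails in high dimensions. We also show that the infimum of the Neumann eigenvalue ratio $\lambda_{n+1}/\lambda_1$ over convex bodies in $\RR^n$ is $1+(4+o(1))/n$. In the plane it equals $2$ and is attained only by squares.}

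\medskip
\noindent\textbf{Keywords.} Neumann eigenfunctions, Lichnerowicz inequality, eigenvalue ratios, convex bodies.

\section{Introduction}

How much of the energy of the first eigenfunction of a convex body is carried by its average gradient? Let $\mu$ be the uniform probability measure on a convex body $K\subseteq\RR^n$, and let $0=\lambda_0<\lambda_1\leq\lambda_2\leq\dots$ be the Neumann eigenvalues of $K$, repeated according to multiplicity. By a \emph{first eigenfunction} we mean a non-zero real eigenfunction with eigenvalue $\lambda_1$. Put
\[
p(f)=\frac{\left|\int\nabla f\,d\mu\right|^2}{\int|\nabla f|^2\,d\mu}
\qquad\text{and}\qquad P_n=\inf_{K,f}p(f),
\]
the infimum being over all convex bodies in $\RR^n$ and all their first eigenfunctions. In the terminology of Klartag \cite[Section 2]{K23}, the function $f$ has a \emph{preferred direction} if $p(f)$ is at least a positive universal constant. For a first eigenfunction with $\int f^2d\mu=1$, integration by parts gives
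\begin{equation}\label{eq:cov}
\int\nabla f\,d\mu=\lambda_1\int xf\,d\mu,\qquad
p(f)=\lambda_1\left|\int xf\,d\mu\right|^2\leq\lambda_1\|\Cov(\mu)\|_{op},
\end{equation}
where $\Cov(\mu)$ is the covariance matrix. Hence, as observed in \cite{K23}, a bound $P_n\geq c$ would imply the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{KLS}, namely $\lambda_1\|\Cov(\mu)\|_{op}\geq c$.

The KLS conjecture is now a theorem, by Bizeul, Klartag and Lehec \cite{BKL}, Song and Zhang \cite{SZ}, and Balasubramanian and Kasiviswanathan \cite{BaK}; see also E.~Milman \cite{Mi}. This does not settle the stronger property. For instance, the proof in \cite{BKL} works with a sum in which $|\int\nabla f\,d\mu|^2$ is only the first term. The closest earlier result for convex bodies that we know is qualitative: Klartag \cite[Corollary 1]{K09} showed that $p(f)>0$ when $K$ is smooth and uniformly strictly convex. We determine $P_n$ asymptotically.

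\begin{theorem}\label{thm:P}
For $n\geq2$,
\[
\frac{4}{n+4}\leq P_n\leq\frac4n+\frac{C}{n^2},
\]
where $C$ is a universal constant.
\end{theorem}

The example behind the upper bound is the convex hull of two Euclidean balls lying in skew orthogonal subspaces. Its first eigenvalue is simple, so a better choice of eigenfunction is not available. This body is not isotropic, but the order $1/n$ is correct for isotropic bodies too, by Proposition \ref{prop:iso}.

By Theorem \ref{thm:P}, the map $f\mapsto\int\nabla f\,d\mu$ is injective on the first eigenspace. As in \cite{K09}, it follows that $\lambda_{n+1}>\lambda_1$, and that first eigenfunctions are odd if $K=-K$. Both conclusions have quantitative forms. Define
\[
Q_n=\inf_K\frac{\lambda_{n+1}(K)}{\lambda_1(K)},\qquad
Q_n^{\rm even}=\inf_{K=-K}\frac{\lambda_{\rm even}(K)}{\lambda_1(K)},
\]
where $K$ ranges over convex bodies in $\RR^n$, and $\lambda_{\rm even}$ is the least positive eigenvalue with an even eigenfunction.

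\begin{theorem}\label{thm:Q}
For $n\geq2$,
\[
1+\frac4n-\frac{C}{n^{5/4}}\leq Q_n\leq1+\frac4n+\frac{C}{n^2},
\]
where $C$ is a universal constant. The same bounds hold for $Q_n^{\rm even}$.
\end{theorem}

Payne, P\'olya and Weinberger \cite{PPW} bounded the ratio of the first two Dirichlet eigenvalues from above, and in $\RR^n$ their bound is $1+4/n$. Theorem \ref{thm:Q} is a reverse inequality for the Neumann problem on convex sets, with asymptotically the same constant. Sharp upper bounds for low Neumann ratios of convex sets are due to Tang and Zhang \cite{TZ}, and comparisons of eigenvalues up to dimensional factors appear in Funano \cite{Fu}. In the plane we find the exact lower bound.

\begin{theorem}\label{thm:plane}
Every convex body $K\subseteq\RR^2$ satisfies $\lambda_3\geq2\lambda_1$. Equality holds if and only if $K$ is a square.
\end{theorem}

The quantities $\lambda_1$ and $p(f)$ make sense for a log-concave probability measure $e^{-\psi}dx$, with $\Delta$ replaced by $L=\Delta-\nabla\psi\cdot\nabla$. The measure is \emph{$t$-uniformly log-concave} if $\psi-t|x|^2/2$ is convex. It is \emph{regular} if $\psi$ is smooth on $\RR^n$, its derivatives have polynomial growth, and $\nabla^2\psi$ lies between two positive multiples of the identity. For a regular, $t$-uniformly log-concave measure, \cite[Proposition 2.3]{K23} shows that first eigenfunctions satisfy \eqref{eq:cov} and
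\begin{equation}\label{eq:K}
p(f)\geq t/\lambda_1.
\end{equation}
Together these give the improved Lichnerowicz inequality $\lambda_1^2\|\Cov(\mu)\|_{op}\geq t$ of \cite{K23}. Our last theorem says that \eqref{eq:K} has no dimension-free improvement, at any value of $t/\lambda_1$.

\begin{theorem}\label{thm:lc}
\begin{enumerate}
\item[(i)] For every $0<b<1$ there are regular, $1$-uniformly log-concave probability measures $\mu_j$, in dimensions tending to infinity, such that $1/\lambda_1(\mu_j)\to b$ and $p(f_j)\to b$ for any choice of first eigenfunctions $f_j$.
\item[(ii)] For $n\geq2$, the probability measure on $\RR^n$ with density proportional to $e^{-|x|}$ has a radial first eigenfunction $f$. In particular $p(f)=0$. Its first eigenvalue has multiplicity at least $n+1$.
\end{enumerate}
\end{theorem}

Part (ii) is a reformulation of the classical degeneracy of the second energy level of the hydrogen atom. It contrasts with Barthe and Klartag \cite[Lemma 14]{BK}, who proved that $p(f)>0$ when $\psi$ is $C^2$ with positive definite Hessian.

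The proof of \eqref{eq:K} applies the Poincar\'e inequality to $\nabla f$ and gains from the curvature of $\psi$. On a convex body there may be no curvature to gain from. We instead bound the deficit in this Poincar\'e inequality from below, by pairing $\nabla f$ with the test field $xf$ of \cite{PPW}. This is done in Section \ref{sec:lower}. The examples are in Section \ref{sec:ex}. The KLS theorem is not used.

Below, $\|\cdot\|_q$ is the norm of $L^q(\mu)$ and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\mu)$. Integrals are with respect to $\mu$ unless another measure is shown. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants, not necessarily the same at each occurrence.

\section{Lower bounds from a second test field}\label{sec:lower}

Let $K\subseteq\RR^n$ be a convex body, let $A=-\Delta$ be its Neumann Laplacian, and write $\lambda=\lambda_1$. Every $u$ in the domain of $A$ belongs to $H^2(K)$ and satisfies
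\begin{equation}\label{eq:bochner}
\int\|\nabla^2u\|_{HS}^2\leq\int(Au)^2.
\end{equation}
For smooth $K$ this is the Bochner formula with its non-negative boundary term dropped. It extends to all convex bodies by approximation; see \cite[Sections 3.1 and 3.2]{Gr}. For vector fields $w,\tilde w\in H^1(K;\RR^n)$ set
\[
D(w,\tilde w)=\sum_{i=1}^n\int\nabla w_i\cdot\nabla\tilde w_i
-\lambda\int w\cdot\tilde w+\lambda\left(\int w\right)\cdot\left(\int\tilde w\right).
\]
The Poincar\'e inequality says that $D$ is positive semi-definite. Therefore, for $f$ in the domain of $A$,
\begin{equation}\label{eq:CS}
D(\nabla f,xf)^2\leq D(\nabla f,\nabla f)\,D(xf,xf).
\end{equation}

\begin{lemma}\label{lem:D}
Let $f$ be in the domain of $A$, with $\|f\|_2=1$. Put $g=Af-\lambda f$, $v=\int\nabla f$ and $m=\int xf$. Then
\begin{align*}
D(\nabla f,\nabla f)&\leq\langle Af,g\rangle+\lambda|v|^2,\\
D(xf,xf)&=n+\int|x|^2fg+\lambda|m|^2,\\
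D(\nabla f,xf)&=-2\int|\nabla f|^2+\int(x\cdot\nabla f)g+\lambda\,v\cdot m.
\end{align*}
\end{lemma}

\begin{proof}
The first line follows from \eqref{eq:bochner} and $\int|\nabla f|^2=\langle Af,f\rangle$. For any $w\in H^1(K;\RR^n)$,
\[
\nabla w_i\cdot\nabla(x_if)=f\,\partial_iw_i-w_i\,\partial_if+\nabla(x_iw_i)\cdot\nabla f.
\]
The integral of the last term is $\int x_iw_i\,Af$. Summing over $i$, we get
\begin{equation}\label{eq:comm}
D(w,xf)=\int(f\operatorname{div}w-w\cdot\nabla f)+\int(x\cdot w)g+\lambda\,m\cdot\int w.
\end{equation}
The first integrand equals $nf^2$ for $w=xf$, and it equals $f\Delta f-|\nabla f|^2$ for $w=\nabla f$. This gives the other two lines.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:P}]
Let $f$ be a first eigenfunction with $\|f\|_2=1$ and put $p=p(f)$. Then $g=0$, $v=\lambda m$ and $|v|^2=\lambda p$. By Lemma \ref{lem:D},
\[
D(\nabla f,\nabla f)\leq\lambda^2p,\qquad D(xf,xf)=n+p,\qquad D(\nabla f,xf)=-\lambda(2-p).
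\]
Now \eqref{eq:CS} gives $(2-p)^2\leq p(n+p)$, which is the inequality $4\leq(n+4)p$.
\end{proof}

For Theorem \ref{thm:Q} we must control the terms involving $g$. When $\lambda=1$ the diameter of $K$ may be of order $n$, and estimating $|x|$ by the diameter would lose the constant $4$. The next lemma, proved in the Appendix, avoids this loss.

\begin{lemma}\label{lem:loc}
Suppose that $\lambda=1$ and that the barycenter of $K$ is the origin. Then $|x|\leq n+1$ on $K$. Moreover, if $f\in H^1(K)$ satisfies $\int f=0$, $\int f^2=1$ and $\int|\nabla f|^2\leq1+4/n$, then
\[
\int|x|^4f^2\leq Cn^3.
\]
\end{lemma}

\begin{proposition}\label{prop:gap}
Let $f\neq0$ be a linear combination of eigenfunctions with eigenvalues in $[\lambda,\Lambda]$. If $\int\nabla f=0$, then $\Lambda/\lambda\geq1+4/n-Cn^{-5/4}$.
\end{proposition}

\begin{proof}
Normalize so that $\lambda=1$, the barycenter is the origin and $\|f\|_2=1$. Write $\Lambda=1+\delta$. We may assume that $\delta\leq4/n$ and that $n$ is large. In the notation of Lemma \ref{lem:D}, we have $\|g\|_2\leq\delta$ and $\|Af\|_2\leq1+\delta$. The Poincar\'e inequality gives $\Cov(\mu)\leq\id$. Since $0=v=\int x\,Af=m+\int xg$, it follows that $|m|\leq\delta$.

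By Lemma \ref{lem:loc} we have $\||x|^2f\|_2\leq Cn^{3/2}$, and hence
\[
\int|x|^2|\nabla f|^2=\int|x|^2f\,Af-2\int f\,x\cdot\nabla f\leq Cn^{3/2}.
\]
Lemma \ref{lem:D} now yields
\[
D(\nabla f,\nabla f)\leq\delta(1+\delta),\quad
D(xf,xf)\leq n+C\sqrt n,\quad
-D(\nabla f,xf)\geq2-Cn^{-1/4}.
\]
By \eqref{eq:CS}, we conclude that $n\delta\geq4-Cn^{-1/4}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:Q}]
The span of $n+1$ orthonormal eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_{n+1}$ contains a function $f\neq0$ with $\int\nabla f=0$. If $K=-K$, then every even eigenfunction satisfies $\int\nabla f=0$. Proposition \ref{prop:gap} applies in both cases.
\end{proof}

Replacing the coordinate functions by plane waves loses a factor of $4$ in high dimensions, but it produces no error terms and is exact for the square. Plane waves are familiar Neumann test functions \cite{Kr,Fi}, as are derivatives of eigenfunctions \cite{LW}. We combine the two. Given $\Lambda>0$ and a unit vector $\theta$, set
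\[
\kappa=\sqrt{\Lambda/n},\qquad T_\theta f=e^{i\kappa\,\theta\cdot x}\,(\kappa f+i\,\partial_\theta f).
\]

\begin{lemma}\label{lem:wave}
Let $n\geq2$, and let $f\neq0$ be a real linear combination of eigenfunctions with eigenvalues in $[0,\Lambda]$. For any orthonormal basis $e_1,\dots,e_n$ we have $\sum_j\|T_{e_j}f\|_2^2>0$ and
\begin{equation}\label{eq:wave}
\sum_{j=1}^n\int\Big(|\nabla T_{e_j}f|^2-\tfrac{n-1}{n}\Lambda\,|T_{e_j}f|^2\Big)
\leq\Big\langle(A-\Lambda)\big(A+\tfrac{n-2}{n}\Lambda\big)f,f\Big\rangle\leq0.
\end{equation}
\end{lemma}

\begin{proof}
Pointwise, $|T_{e_j}f|^2=\kappa^2f^2+(\partial_jf)^2$ and
\[
|\nabla T_{e_j}f|^2=\kappa^2|\nabla f|^2+|\nabla\partial_jf|^2+\kappa^2|T_{e_j}f|^2
+2\kappa^2\big(f\,\partial_{jj}f-(\partial_jf)^2\big).
\]
Thus $\sum_j\|T_{e_j}f\|_2^2=\langle(A+\Lambda)f,f\rangle>0$, and by \eqref{eq:bochner},
\[
\sum_j\int|\nabla T_{e_j}f|^2\leq\big\langle\big[(A+\kappa^2)(A+\Lambda)-4\kappa^2A\big]f,f\big\rangle.
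\]
Subtracting $(\Lambda-\kappa^2)(A+\Lambda)$ from the operator in brackets leaves $(A-\Lambda)(A+\Lambda-2\kappa^2)$. This polynomial in $A$ is non-positive on $[0,\Lambda]$.
\end{proof}

\begin{corollary}
For every convex body in $\RR^n$, $n\geq2$, and every $k\geq1$,
\[
\lambda_{2nk}\geq\frac{n}{n-1}\,\lambda_k.
\]
\end{corollary}

\begin{proof}
Let $f_0,f_1,\dots$ be an orthonormal basis of eigenfunctions and take $\Lambda=\lambda_{2nk}$. Orthogonality of all the $T_{e_j}f$ to $f_0,\dots,f_{k-1}$ amounts to $2nk$ real linear conditions. Some $f\neq0$ in the span of $f_0,\dots,f_{2nk}$ satisfies them. Then $\int|\nabla T_{e_j}f|^2\geq\lambda_k\int|T_{e_j}f|^2$ for each $j$, and \eqref{eq:wave} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We save one linear condition by rotating the basis. Take $\Lambda=\lambda_3$ and let $V$ be the real span of $f_0,f_1,f_2,f_3$. Write $\theta(\alpha)=(\cos\alpha,\sin\alpha)$, and define a real linear map between four-dimensional spaces by
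\[
\Phi_\alpha:V\to\mathbb C^2,\qquad
\Phi_\alpha f=\left(\int T_{\theta(\alpha)}f,\ \int T_{\theta(\alpha+\pi/2)}f\right).
\]
Since $T_{-\theta}f=\overline{T_\theta f}$, the map $\Phi_{\pi/2}$ is $\Phi_0$ followed by $(z_1,z_2)\mapsto(z_2,\bar z_1)$. The latter map has real determinant $-1$. By continuity, $\det\Phi_\alpha=0$ for some $\alpha$. Hence there are $0\neq f\in V$ and an orthonormal basis $e_1,e_2$ such that $T_{e_1}f$ and $T_{e_2}f$ have mean zero. The Poincar\'e inequality and \eqref{eq:wave} give $\lambda_1\leq\lambda_3/2$.

Squares satisfy $\lambda_3=2\lambda_1$. Conversely, suppose that $\lambda_1=1$ and $\lambda_3=2$, so that $\kappa=1$. Then all the inequalities just used are equalities. By \eqref{eq:wave} we have $f=\gamma+u$, with $\gamma$ constant and $Au=2u$. Also, the real and imaginary parts of $T_{e_1}f$ and $T_{e_2}f$ lie in the first eigenspace. In the coordinates $(x,y)$ given by $e_1,e_2$,
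\[
0=(\Delta+1)T_{e_1}f=-2e^{ix}(u+u_{xx}).
\]
So $u_{xx}=u_{yy}=-u$, and $u$ is a bilinear form in $(\cos x,\sin x)$ and $(\cos y,\sin y)$. Translating the coordinates rotates these two vectors independently, and it multiplies each $T_{e_j}f$ by a constant. By the singular value decomposition we may assume that $u=a\cos x\cos y+b\sin x\sin y$. Then
\[
T_{e_1}f=\gamma e^{ix}+a\cos y+ib\sin y,\qquad
T_{e_2}f=\gamma e^{iy}+a\cos x+ib\sin x.
\]
Both functions satisfy the Neumann condition almost everywhere on $\partial K$.

If $a^2\neq\gamma^2$, then taking real parts shows that $\cos x$ and $\cos y$ satisfy this condition. Thus $\partial K\subseteq\{\sin x\sin y=0\}$, and $K$ is a rectangle whose sides are multiples of $\pi$. As $\lambda_1=1$, it is a square. If $b^2\neq\gamma^2$, the imaginary parts give the same conclusion. In the remaining case $T_{e_1}f=\gamma(e^{ix}\pm e^{i\sigma y})$, with $\gamma\neq0$ and $\sigma\in\{-1,1\}$. The Neumann condition then forces $x-\sigma y\in\pi\mathbb Z$ on $\partial K$. The connected set $\partial K$ would lie in a line, which is impossible.
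\end{proof}

\section{The convex hull of two balls, and other examples}\label{sec:ex}

Let $N$ be large. For $x,y\in\RR^N$ write $r=|x|$ and $s=|y|$. For $\eps>0$ with $\eps^2\leq5/N$, consider
\[
K_\eps=\{(x,y,z)\in\RR^{2N+1}\,;\ r\leq1+z/\eps,\ s\leq1-z/\eps\}.
\]
This is the convex hull of two $N$-dimensional balls of radius $2$, placed at heights $\pm\eps$. We treat it together with its projection
\[
K_0=\{(x,y)\in\RR^{2N}\,;\ r+s\leq2\},
\]
for which we set $\eps=0$ and omit the variable $z$. Put $k=1$ for $K_0$, and $k=2$ when $\eps>0$.

Two kinds of functions compete for the first eigenvalue: those that are odd in $x$ or in $y$, and those that resemble
\[
h=r-s+\eps z.
\]
Both have Rayleigh quotients $N+O(1)$ at best, so we need the next term. Note that $|\nabla h|^2=2+\eps^2$, and that $\nabla h$ is tangent to the boundary almost everywhere. The symmetry $(x,y,z)\mapsto(y,x,-z)$ changes the sign of $h$, so $\int h=0$.

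When $\eps>0$, the conditional law of $z$ given $(x,y)$ is uniform on $[\eps(r-1),\eps(1-s)]$. Hence, in both cases, the density of $(r,s)$ is proportional to $r^{N-1}s^{N-1}(2-r-s)^{k-1}$. In other words, $\frac12(r,s,2-r-s)$ has the Dirichlet distribution with parameters $(N,N,k)$. Its moments give
\begin{align}
\int(r-s)^2&=\frac{8N}{(2N+k)(2N+k+1)},\label{eq:m1}\\
(N-1)\int r^{-2}&=\frac{(2N+k-1)(2N+k-2)}{4(N-2)}=N+k+\frac12+O(1/N),\label{eq:m2}
\end{align}
as well as
\begin{equation}\label{eq:m3}
\|r-1\|_{16}\leq C/\sqrt N,\qquad\|1/r\|_{16}\leq C,\qquad\|2-r-s\|_{16}\leq C/N.
\end{equation}
The same bounds hold with $r$ and $s$ exchanged. The conditional mean of $h$ given $(x,y)$ is $(1+\eps^2/2)(r-s)$. By Jensen's inequality and \eqref{eq:m1},
\begin{equation}\label{eq:h}
\frac{\int|\nabla h|^2}{\int h^2}\leq\frac{(2N+k)(2N+k+1)}{4N(1+\eps^2/2)}
=N+k+\frac12-\frac{N\eps^2}{2}+O(1/N).
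\end{equation}

\begin{lemma}\label{lem:odd}
Let $N$ be sufficiently large and $0\leq\eps^2\leq5/N$. If $K_\eps$ has a first eigenfunction that is odd in $x$ or odd in $y$, then
\[
\lambda_1\geq N+k-\frac32-\frac CN.
\]
\end{lemma}

\begin{proof}
By symmetry we may assume that the eigenfunction $F$ is odd in $x$, with $\|F\|_2=1$. Let $G\geq0$ be the square root of the average of $F^2$ over rotations of $x$. The function $F$ has mean zero on each sphere $|x|=r$, whose spectral gap is $(N-1)/r^2$. Using this for the angular derivatives, and the Cauchy--Schwarz inequality for the other derivatives, we obtain
\[
\lambda_1\geq\int|\nabla G|^2+(N-1)\int\frac{G^2}{r^2}.
\]
The field $\nabla h$ is tangent to the boundary, and $\Delta h=(N-1)(1/r-1/s)$. Integration by parts gives
\[
\int|\nabla G-G\nabla h|^2=\int|\nabla G|^2+(2+\eps^2)\int G^2+(N-1)\int\Big(\frac1r-\frac1s\Big)G^2.
\]
This identity extends from smooth functions to $H^1(K_\eps)$ by Hardy's inequality. Let $d\nu=Z^{-1}e^{2h}d\mu$ be a probability measure and put $H=\sqrt Z\,e^{-h}G$, so that $\int H^2d\nu=1$. The last two displays yield
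\begin{equation}\label{eq:gs}
\lambda_1\geq N-3-\eps^2+\int\big(|\nabla H|^2+UH^2\big)\,d\nu,
\end{equation}
where
\begin{gather*}
U=(N-1)\Big(\frac1{r^2}-\frac1r+\frac1s-1\Big)=(N-1)\Big[\Big(\frac1r-1\Big)^2+W\Big],\\
W=\frac1r+\frac1s-2=\frac{(1-r)^2}{r}+\frac{(1-s)^2}{s}+(2-r-s).
\end{gather*}
Both $W$ and $U$ are non-negative. From \eqref{eq:m3} and H\"older's inequality,
\[
\|W\|_4\leq\frac CN,\qquad\|U\|_2\leq C,\qquad
\|h\|_4+\Big\|\frac1r-\frac1s\Big\|_4\leq\frac{C}{\sqrt N}.
\]

Since $U\geq0$, inequality \eqref{eq:gs} already gives $\lambda_1\geq N-4$. As $|h|\leq3$, the density $d\nu/d\mu$ is bounded above and below by positive universal constants. So the spectral gap of $\nu$ is at least $cN$. Put $b=\int H\,d\nu\in[0,1]$ and $\sigma=\sqrt{1-b^2}$. Using $U\geq0$ and $H^2\geq b^2+2b(H-b)$, we get
\begin{align}
\int\big(|\nabla H|^2+UH^2\big)d\nu
&\geq cN\sigma^2+(1-\sigma^2)\int U\,d\nu-2\sigma\|U\|_{L^2(\nu)}\notag\\
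&\geq\int U\,d\nu+cN\sigma^2-C\sigma\ \geq\ \int U\,d\nu-\frac{C}{N}.\label{eq:pert}
\end{align}

It remains to compute $\int U\,d\nu$. The symmetry exchanging $r$ and $s$ preserves $W$ and changes the sign of $h$. Therefore
\[
\int Uh\,d\mu=\frac{N-1}{2}\int h\Big(\frac1r-\frac1s\Big)W\,d\mu=O(1/N).
\]
Also $e^{2h}=1+2h+O(h^2)$ and $\int(1+U)h^2d\mu=O(1/N)$. Together with \eqref{eq:m2}, this gives
\[
\int U\,d\nu=\int U\,d\mu+O(1/N)=k+\frac32+O(1/N).
\]
The lemma follows from \eqref{eq:gs} and \eqref{eq:pert}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:P}]
It suffices to consider large $n$. Take $\eps^2=4/N+C_1/N^2$. If $C_1$ is a large enough universal constant, then for all large $N$ the upper bound on $\lambda_1$ from \eqref{eq:h} is smaller than the lower bound in Lemma \ref{lem:odd}. So no first eigenfunction of $K_\eps$ is odd in $x$ or in $y$.

The first eigenspace is invariant under $x\mapsto-x$ and under $y\mapsto-y$. Hence each of its elements $f$ is even in both variables, and $\int\nabla f$ is parallel to the $z$-axis. The lower bound in Theorem \ref{thm:P} then shows that $\lambda_1$ is simple. The density of $z/\eps$ is proportional to $(1-t^2)^N$ on $[-1,1]$, so $\int z^2=\eps^2/(2N+3)$. For $\|f\|_2=1$, we obtain from \eqref{eq:cov} and \eqref{eq:h} that
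\[
p(f)=\lambda_1\Big(\int zf\Big)^2\leq\frac{(N+1)\eps^2}{2N+3}\leq\frac2N+\frac{C}{N^2}.
\]
This settles the case $n=2N+1$. For $n=2N+2$, take the product of $K_\eps$ with a short interval. This changes neither the first eigenfunction nor $p(f)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:Q}]
Again we may assume that $n$ is large. For $n=2N$ take $K=K_0$, whose symmetry group acts irreducibly on $\RR^n$. The injective map $f\mapsto\int\nabla f$ from the first eigenspace to $\RR^n$ commutes with this group. Hence it is bijective, as in \cite[Theorem 16]{BK}. It follows that $\lambda_1=\dots=\lambda_n$, that all first eigenfunctions are odd, and that one of them is odd in $x$. The function $h$ is even and has mean zero. By \eqref{eq:h} and Lemma \ref{lem:odd},
\[
\frac{\lambda_{n+1}}{\lambda_1}\leq\frac{\lambda_{\rm even}}{\lambda_1}
\leq\frac{N+3/2+C/N}{N-1/2-C/N}\leq1+\frac2N+\frac{C}{N^2}.
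\]
For $n=2N+1$, take the product of $K_0$ with a centered interval of length $\pi/\sqrt{\lambda_1(K_0)}$. This adds one odd first eigenfunction, and the same estimate holds.
\end{proof}

The examples for Theorem \ref{thm:lc}(i) rest on the same competition between two kinds of functions. They are Gaussian measures restricted to circular cones.

\begin{proof}[Proof of Theorem \ref{thm:lc}]
(i) Put $\eps=\sqrt{b/(1-b)}$ and fix $a>1/b$. Set $r_0=\sqrt{(N-1)/a}$ and $q=(a-1)r_0/\eps$. Let $\mu_N$ be the probability measure on $\RR^N\times\RR$ with density proportional to
\[
e^{-|x|^2/2-(z+q)^2/2}\quad\text{on the convex set}\quad\{z\geq\eps(|x|-r_0)\}.
\]
It is $1$-uniformly log-concave. The variables $u=|x|-r_0$ and $w=q(z-\eps u)$ have joint density proportional to
\[
\Big[\Big(1+\frac u{r_0}\Big)e^{-u/r_0}\Big]^{N-1}
\exp\Big(-\frac{u^2}2-w-\frac{(\eps u+w/q)^2}{2}\Big)\qquad(u>-r_0,\ w>0).
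\]
This is at most $e^{-u^2/2-w}$, and it tends to $e^{-(a+1+\eps^2)u^2/2-w}$ as $N\to\infty$. Write $\sigma^2=1/(a+1+\eps^2)$. By dominated convergence,
\begin{equation}\label{eq:limits}
\Var(z)\to\eps^2\sigma^2,\qquad
\Var(|x|+\eps z)\to(1+\eps^2)^2\sigma^2,\qquad
\frac{N-1}{|x|^2}\to a,
\end{equation}
the last limit being in probability.

Now convolve $\mu_N$ with a Gaussian of covariance $\delta_N\id$, multiply the density by $e^{-\delta_N(|x|^2+z^2)/2}$, and normalize. By the proof of \cite[Lemma 2.1]{K23}, the new measure is regular and uniformly log-concave with constant $\delta_N+(1+\delta_N)^{-1}\geq1$. It is invariant under orthogonal maps of $x$, and \eqref{eq:limits} persists if $\delta_N\to0$ fast enough. We work with this measure from now on. The test function $|x|+\eps z$ gives
\begin{equation}\label{eq:lim2}
\limsup_{N\to\infty}\lambda_1\leq\frac{1}{(1+\eps^2)\sigma^2}=1+a(1-b)<a.
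\end{equation}

Suppose that for infinitely many $N$ there is a normalized first eigenfunction $F$ that is odd in $x$. The Poincar\'e inequality on spheres gives $\lambda_1\geq\int(N-1)|x|^{-2}F^2$. The Bakry--\'Emery logarithmic Sobolev inequality \cite[Section 5.7]{BGL} gives $\int F^2\log F^2\leq2\lambda_1$, so the functions $F^2$ are uniformly integrable. The last limit in \eqref{eq:limits} then forces $\liminf\lambda_1\geq a$ along these $N$, contradicting \eqref{eq:lim2}.

So for large $N$ every first eigenfunction $f$ is even in $x$. By \eqref{eq:cov}, \eqref{eq:K}, \eqref{eq:limits} and \eqref{eq:lim2},
\[
\frac{1}{1+a(1-b)}-o(1)\leq\frac1{\lambda_1}\leq p(f)\leq\lambda_1\Var(z)\leq b+o(1).
\]
The fraction on the left tends to $b$ as $a\downarrow1/b$. A diagonal sequence proves (i).

(ii) Let $f(x)=(|x|-n-1)e^{|x|/(n+1)}$ and $\lambda=n/(n+1)^2$. Then
\[
\partial_if=\frac{x_i}{n+1}\,e^{|x|/(n+1)},\qquad Lf=-\lambda f,\qquad L\,\partial_if=-\lambda\,\partial_if.
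\]
The first two identities are direct computations. The third follows by differentiating the second, because the Hessian of $|x|$ annihilates $\nabla f$. These $n+1$ functions are linearly independent and have locally Lipschitz gradients. They lie in $H^1(\mu)$ since $n\geq2$, so they are eigenfunctions.

As $\partial_if$ is positive on $\{x_i>0\}$, it is the Dirichlet ground state of this half-space. Hence $\lambda$ is the least Rayleigh quotient of a function that is odd in $x_i$. By \cite[Corollary 13]{BK}, the spectral gap of an unconditional log-concave measure is the infimum of the Rayleigh quotients of functions that are odd in some coordinate. Thus $\lambda_1=\lambda$.
\end{proof}

\section{Remarks}

Section 4 of \cite{K23} discusses the possibility that the first eigenfunction of an isotropic measure is almost orthogonal to all linear functions. Among convex bodies this does occur.

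\begin{proposition}\label{prop:iso}
For all large $n$ there is a centered convex body in $\RR^n$ with $\Cov(\mu)=\id$ whose first eigenvalue is simple, and whose normalized first eigenfunction satisfies
\[
p(f)\leq\frac{8+o(1)}{n},\qquad\Big|\int xf\Big|^2\leq\frac{32+o(1)}{n}.
\]
\end{proposition}

\begin{proof}
Let $K=\{\rho\omega\,;\,0\leq\rho\leq1,\ \omega\in\Omega\}$, where $\Omega\subseteq S^{n-1}$ is the cap of angular radius $\alpha=\sqrt{\beta/n}$ about $e_1$ and $1/2\leq\beta\leq2$. The variables $\rho$ and $\omega$ are independent, and $\rho$ has density $n\rho^{n-1}$. The angle between $\omega$ and $e_1$, divided by $\alpha$, tends to $1$ in probability. Hence, uniformly in $\beta$,
\[
\Var(x_1)=\frac{1+o(1)}{n^2},\qquad\Var(x_2)=\frac{\beta+o(1)}{n^2}.
\]
By continuity, the covariance matrix is scalar for some $\beta=1+o(1)$.

Orthogonal projection maps $\Omega$ onto an $(n-1)$-dimensional ball of radius $\sin\alpha$. It changes lengths and volumes by factors between $\cos\alpha$ and $1$. The first eigenfunctions of this ball are odd, so its spectral gap is at least $(n-2)/\sin^2\alpha$. Thus a function on $K$ with mean zero on every cap $\rho\Omega$ has Rayleigh quotient at least $(1-o(1))n^2$.

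The first non-constant radial eigenfunction is a multiple $u$ of $\rho^{1-n/2}J_{n/2-1}(j\rho)$. Its eigenvalue is $j^2$, where $j=(1+o(1))n/2$ is the first positive zero of the Bessel function $J_{n/2}$. So $\lambda_1=j^2$, and this eigenvalue is simple. Lommel's integral gives $\int u^2=\frac n2u(1)^2$. Since $\int u=0$, integration by parts gives $\int\rho u'=nu(1)$. With $\|u\|_2=1$, we get
\[
\Big|\int\nabla u\Big|\leq\Big|\int u'\Big|\leq\sqrt{2n}+\|1-\rho\|_2\,j=\sqrt{2n}+O(1).
\]
Therefore $p(u)\leq(8+o(1))/n$. After centering and dilating $K$ to make it isotropic, we have $\lambda_1=1/4+o(1)$. The second bound follows from \eqref{eq:cov}.
\end{proof}

For isotropic bodies, the constant $4$ of Theorem \ref{thm:P} is thus replaced by something between $4$ and $8$. We have not determined it.

The proof of the lower bound in Theorem \ref{thm:P} also adds a dimensional term to \eqref{eq:K}, and so to the improved Lichnerowicz inequality.

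\begin{proposition}
Let $d\mu=e^{-\psi}dx$ be a probability measure on a smooth convex body $K\subseteq\RR^n$, with $\psi$ smooth up to the boundary. Suppose that for some $t\geq0$ and $M>n$,
\[
\nabla^2\psi\geq t\,\id+\frac{\nabla\psi\otimes\nabla\psi}{M-n}.
\]
Then every first Neumann eigenfunction $f$ of $-L$ satisfies
\[
\lambda_1\|\Cov(\mu)\|_{op}\geq p(f)\geq\frac{4+M\tau}{4+M-\tau},\qquad\text{where }\tau=t/\lambda_1.
\]
\end{proposition}

\begin{proof}
The first inequality is \eqref{eq:cov}. Normalize $\|f\|_2=1$, and put $\lambda=\lambda_1$, $p=p(f)$ and $\beta=\lambda^{-1}\int f\,\nabla\psi\cdot\nabla f$. The weighted Bochner inequality reads $\lambda^2\geq\int\|\nabla^2f\|_{HS}^2+\int\nabla^2\psi\,\nabla f\cdot\nabla f$. Since $\int(\nabla\psi\cdot\nabla f)^2\geq\lambda^2\beta^2$, it gives
\[
D(\nabla f,\nabla f)\leq\lambda^2\Big(p-\tau-\frac{\beta^2}{M-n}\Big).
\]
Identity \eqref{eq:comm} holds with $A=-L$. It yields $D(xf,xf)=n+p$ and $D(\nabla f,xf)=-\lambda(2-p-\beta)$. By \eqref{eq:CS},
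\[
p-\tau\geq\frac{\beta^2}{M-n}+\frac{(2-p-\beta)^2}{n+p}\geq\frac{(2-p)^2}{M+p}.
\]
In particular $\tau\leq p\leq1$, and rearranging gives the claim.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
A centered convex body with identity covariance lies in the ball of radius $\sqrt{n(n+2)}$ about the origin \cite[Theorem 4.1]{KLS}. Here $\Cov(\mu)\leq\id$, so $|x|\leq n+1$ on $K$. For the second assertion we may therefore assume that $n$ is large.

We first need a tail bound with the exact exponent $2$. The argument is standard; see \cite{GM,BL}. Let $m(a)=\int e^{a|x|}$ for $0<a<2$. The Poincar\'e inequality for $e^{a|x|/2}$ gives $m(a)\leq(1-a^2/4)^{-1}m(a/2)^2$. Iterating, and using $\int|x|\leq\sqrt n$, we get
\[
m(a)\leq e^{a\sqrt n}\prod_{j\geq0}\Big(1-\frac{a^2}{4^{j+1}}\Big)^{-2^j}\leq\frac{C}{2-a}\,e^{2\sqrt n}.
\]
Take $a=2-1/n$. Since $n$ is large and $|x|\leq n+1$, Markov's inequality gives
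\begin{equation}\label{eq:tail}
\mu(|x|\geq R)\leq\tfrac34\,e^{3\sqrt n-2R}\qquad(R\geq0).
\end{equation}

Next we bound the energy of functions supported in a distant shell. Put $R_0=10n^{3/4}$, and for $R_0\leq R\leq n+1$ define
\[
S_R=\{x\in K\,;\,R\leq|x|\leq R+2\sqrt n\},\qquad B=\{x\in K\,;\,|x|\leq2\sqrt n\}.
\]
Then $\mu(B)\geq3/4$. Let $E\subseteq S_R$ be a Borel set of positive measure. For $0<\tau<1$, the set $(1-\tau)E+\tau B$ is contained in $K$ and lies within distance $\tau(R+4\sqrt n)$ of $E$. Apply the Brunn--Minkowski inequality and let $\tau\to0$. The outer Minkowski content $\mu^+(E)$ then satisfies
\[
\frac{\mu^+(E)}{\mu(E)}\geq\frac{n}{R+4\sqrt n}\Big[\Big(\frac{\mu(B)}{\mu(E)}\Big)^{1/n}-1\Big]
\geq\frac{n}{R+4\sqrt n}\big(e^{(2R-3\sqrt n)/n}-1\big),
\]
by \eqref{eq:tail}. Since $e^u-1\geq u+u^2/2$ for $u\geq0$, and $\sqrt n/R\leq R/(100n)$, the right-hand side is at least
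\[
2\Big(1-\frac{6\sqrt n}{R}\Big)\Big(1+\frac{2R-3\sqrt n}{2n}\Big)\geq2\Big(1+\frac R{2n}\Big).
\]
We now use Cheeger's argument \cite{Ch}. If $u$ is Lipschitz on $K$ and vanishes outside $S_R$, the co-area inequality for $u^2$ gives $2(1+\frac R{2n})\|u\|_2^2\leq\int|\nabla(u^2)|\leq2\|u\|_2\|\nabla u\|_2$. Hence
\begin{equation}\label{eq:shell}
\int|\nabla u|^2\geq\Big(1+\frac Rn\Big)\int u^2.
\end{equation}

Finally, we split $f$ into shells. Put $R_j=R_0+(j-1)\sqrt n$ for $j\geq1$. Choose non-negative radial Lipschitz functions $\chi_0,\chi_1,\dots$ on $K$ with
\[
\sum_j\chi_j^2=1,\qquad\sum_j|\nabla\chi_j|^2\leq C/n,
\]
such that $\chi_0$ vanishes for $|x|\geq R_0+\sqrt n$ and $\chi_j$ vanishes outside $S_{R_j}$ for $j\geq1$. The IMS localization formula \cite[Section 3.1]{CFKS} gives
\begin{equation}\label{eq:ims}
\sum_j\int|\nabla(\chi_jf)|^2=\int|\nabla f|^2+\int f^2\sum_j|\nabla\chi_j|^2\leq1+\frac Cn.
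\end{equation}
For $j\geq1$, inequality \eqref{eq:shell} applies to $\chi_jf$, by approximating $f$ with Lipschitz functions. For $j=0$, the condition $\int f=0$ implies
\[
\Big(\int\chi_0f\Big)^2=\Big(\int(1-\chi_0)f\Big)^2\leq\mu(|x|\geq R_0)\leq\frac1n.
\]
So the Poincar\'e inequality gives $\int|\nabla(\chi_0f)|^2\geq\int\chi_0^2f^2-1/n$. Inserting these bounds into \eqref{eq:ims}, we find that $\sum_{j\geq1}R_j\int\chi_j^2f^2\leq C$. Consequently,
\[
\int|x|^4f^2\leq(2R_0)^4+2(n+1)^3\sum_{j\geq1}R_j\int\chi_j^2f^2\leq Cn^3.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}. Springer, 2014.

\bibitem{BaK} K. Balasubramanian, S. Kasiviswanathan, \emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures}. arXiv:2610.07728.

\bibitem{BK} F. Barthe, B. Klartag, \emph{Spectral gaps, symmetries and log-concave perturbations}. arXiv:1907.01823.

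\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}. arXiv:2610.05474.

\bibitem{BL} S. Bobkov, M. Ledoux, \emph{Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution}. Probab. Theory Related Fields 107 (1997), 383--400.

\bibitem{Ch} J. Cheeger, \emph{A lower bound for the smallest eigenvalue of the Laplacian}. Problems in analysis, Princeton Univ. Press, 1970, 195--199.

\bibitem{CFKS} H. Cycon, R. Froese, W. Kirsch, B. Simon, \emph{Schr\"odinger operators with application to quantum mechanics and global geometry}. Springer, 1987.

\bibitem{Fi} N. Filonov, \emph{On an inequality between Dirichlet and Neumann eigenvalues for the Laplace operator}. St. Petersburg Math. J. 16 (2005), 413--416.

\bibitem{Fu} K. Funano, \emph{A note on the distribution of Neumann eigenvalues of the Laplacian on a Euclidean convex domain}. arXiv:2603.16135.

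\bibitem{Gr} P. Grisvard, \emph{Elliptic problems in nonsmooth domains}. Pitman, 1985.

\bibitem{GM} M. Gromov, V. D. Milman, \emph{A topological application of the isoperimetric inequality}. Amer. J. Math. 105 (1983), 843--854.

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}. Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem{K09} B. Klartag, \emph{A Berry--Esseen type inequality for convex bodies with an unconditional basis}. Probab. Theory Related Fields 145 (2009), 1--33.

\bibitem{K23} B. Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}. Ars Inven. Anal. (2023), Paper No. 4, 17 pp.

\bibitem{Kr} P. Kr\"oger, \emph{Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space}. J. Funct. Anal. 106 (1992), 353--357.

\bibitem{LW} H. A. Levine, H. F. Weinberger, \emph{Inequalities between Dirichlet and Neumann eigenvalues}. Arch. Rational Mech. Anal. 94 (1986), 193--208.

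\bibitem{Mi} E. Milman, \emph{Presenting a simple proof of the KLS theorem via the moment map}. arXiv:2612.30976.

\bibitem{PPW} L. E. Payne, G. P\'olya, H. F. Weinberger, \emph{On the ratio of consecutive eigenvalues}. J. Math. and Phys. 35 (1956), 289--298.

\bibitem{SZ} Z. Song, X. Zhang, \emph{An $O(1)$ bound for the KLS constant}. arXiv:2610.01447.

\bibitem{TZ} Q. Tang, H. Zhang, \emph{Sharp ratios for low-index Neumann eigenvalues on convex domains}. arXiv:2607.05388.

\end{thebibliography}

\end{document}
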